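# A SHORT CONVERGENCE PROOF FOR THE MARKOV INCREMENTAL SUBGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof, with unchanged constants, of the convergence theorem of Johansson, Rabi, and Johansson for the Markov incremental subgradient method with fixed stepsize. The method minimizes a finite sum of convex functions with bounded subgradients over a closed convex set. Its components are selected by an irreducible Markov chain with uniform stationary distribution. Both parts of the theorem follow from one bound on the expected time to enter a level set. We prove that bound by induction on the time horizon, following the chain only until its first return.

**Key words.** convex programming, incremental subgradient method, Markov chain, return time

**AMS subject classifications.** 65K05, 90C25, 60J10

## 1. Introduction

This note concerns the problem

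$$
\begin{aligned}
&\text{minimize} && f(x)=\sum_{j=1}^N f_j(x)\\
&\text{subject to} && x\in\mathcal X,
\end{aligned}\tag{1.1}
$$

with convex functions $f_j:\mathbb R^n\to\mathbb R$ and a closed convex set $\mathcal X$. We write $f^*=\inf_{\mathcal X}f$, which may be $-\infty$, and $\mathcal X^*$ for the set of minimizers, which may be empty. In distributed applications, $f_j$ is known only to node $j$ of a network.

Incremental subgradient methods use one component $f_j$ per iteration. Nedić and Bertsekas [7] analyzed the cyclic and the independent random order. Johansson, Rabi, and Johansson [3] let a Markov chain choose the component, so that the iterate need only travel between neighboring nodes. Their main theorem assumes a fixed stepsize, bounded subgradients, and an irreducible, aperiodic chain with uniform stationary distribution. It bounds $\liminf_l f(x_l)$ in terms of the second moments of the return times of the chain. When a minimizer exists, it also bounds the expected number of iterations needed to come close to this accuracy.

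The method has since been extended to time-varying chains and noisy subgradients [9], and to general chains with nonuniform limiting weights [5]. On compact sets, rates for the averaged iterate have been obtained from mixing times [2] and from Poisson's equation [1]. These results take a different form, and we know of no proof of the theorem of [3], with its constants, other than the original one.

Our aim is a simpler proof. The original argument samples the iterates at all returns of the chain, builds a stopped sequence for each part of the theorem, and converts returns into iterations by a Wald-type identity. We replace these steps by one induction, which bounds the number of iterations directly and yields both parts.

The ingredients are known. Following the chain over a return is the idea of [3], and the estimate (3.2) below is Lemma 4 there, modeled on [7, Lemma 2.1]. Our Lemma 1 is the classical cycle formula [8, Section 1.7], proved by the textbook argument for mean recurrence times [4, Section 4.4]. Drift over a random number of steps is a standard tool for hitting times [6, 10], and our induction adapts the proof that mean hitting times form the minimal solution of their first-step equations [8, Theorem 1.3.5]. Our contribution is to combine these into a short argument. None of the results just listed is used without proof.

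Section 2 recalls the algorithm, and Section 3 contains the proof. Section 4 compares it with the original, and Section 5 concludes.

## 2. Algorithm

Let $w_0,w_1,\dots$ be a Markov chain on $\{1,\dots,N\}$ with transition matrix $P$, and fix a stepsize $\alpha>0$. The *Markov incremental subgradient method* (MISM) is the iteration

$$
x_{l+1}=\mathcal P_{\mathcal X}\{x_l-\alpha g_l\},\qquad g_l\in\partial f_{w_l}(x_l),\qquad l\ge0, \tag{2.1}
$$

where $\mathcal P_{\mathcal X}$ is the Euclidean projection onto $\mathcal X$. All norms are Euclidean.

**Assumption 1.** *i) Each $f_j:\mathbb R^n\to\mathbb R$ is convex, $\mathcal X$ is closed and convex, and $x_0\in\mathcal X$. ii) The chain is irreducible and the uniform distribution is stationary, that is, every column of $P$ sums to one. iii) $\|g\|\le C$ for all $j$, all $x\in\mathcal X$, and all $g\in\partial f_j(x)$.*

*Remark:* This is the assumption of [3] without aperiodicity. We have made explicit that $\mathcal X$ is closed and $x_0$ is feasible, both of which are used tacitly there. The subgradient inequality will only be applied between points of $\mathcal X$.

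A *run* of MISM is specified by a point $x_0\in\mathcal X$, a state $w_0$, and a rule that selects $g_l$ as a function of $w_0,\dots,w_l$. Let $T$ be an almost surely finite stopping time of the chain. By the strong Markov property, conditionally on $w_0,\dots,w_T$, the sequence $(x_{T+l},w_{T+l})_{l\ge0}$ is again a run, started from $(x_T,w_T)$. We call it the run *restarted at $T$*.

## 3. Convergence Analysis

The proof rests on two lemmas, one about the chain and one about the iterates.

### 3.1. Technical Preliminaries

Let $\mathbb E_j$ denote expectation when $w_0=j$, and define

$$
R^i=\inf\{l\ge1\mid w_l=i\},\qquad K=\max_i\,\mathbb E_i\big[(R^i)^2\big].
$$

By irreducibility, there is a $p>0$ such that, from any state, the chain visits $i$ within the next $N$ steps with probability at least $p$. Hence $R^i$ has a geometric tail from every starting state. In particular, $K<\infty$.

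The first lemma says that, on average, each state is visited once before the chain returns to its start.

**Lemma 1.** *Under Assumption 1, for every state $i$ and all real numbers $a_1,\dots,a_N$,*

$$
\mathbb E_i\Bigg[\sum_{l=0}^{R^i-1}a_{w_l}\Bigg]=\sum_{j=1}^N a_j .
$$

*In particular, $\mathbb E_i[R^i]=N$.*

*Proof.* The numbers $h_j=\mathbb E_j\big[\sum_{l=0}^{R^i-1}a_{w_l}\big]$ are finite, and conditioning on $w_1$ gives

$$
h_j=a_j+\sum_{k\ne i}P_{jk}h_k .
$$

Sum over $j$. The columns of $P$ sum to one, so $\sum_jh_j=\sum_ja_j+\sum_{k\ne i}h_k$, that is, $h_i=\sum_ja_j$. The last claim is the case $a_j\equiv1$. $\square$

The second lemma bounds the time to enter a level set. The comparison point $y$ need not be optimal.

**Lemma 2.** *Let Assumption 1 hold, fix $y\in\mathcal X$ and $\delta>0$, and put*

$$
L=\Big\{x\in\mathcal X\;\Big|\;f(x)\le f(y)+\frac{\alpha C^2K}{2}+\delta\Big\},\qquad V(x)=\frac{N}{2\alpha\delta}\|x-y\|^2 .
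$$

*For every run, the entrance time $\tau=\inf\{l\ge0\mid x_l\in L\}$ satisfies $\mathbb E[\tau]\le V(x_0)$.*

*Proof.* Consider a run with $x_0\notin L$, and let $R=R^{w_0}$ be the first return to the starting state. The projection is nonexpansive, so each step has length at most $\alpha C$, and $\|x_l-x_0\|\le l\alpha C$. The subgradient inequality at $x_0$ then gives $f_j(x_l)\ge f_j(x_0)-l\alpha C^2$ for all $j$. Therefore

$$
\begin{aligned}
\|x_{l+1}-y\|^2&\le\|x_l-y\|^2-2\alpha g_l^T(x_l-y)+\alpha^2C^2\\
&\le\|x_l-y\|^2-2\alpha\big(f_{w_l}(x_l)-f_{w_l}(y)\big)+\alpha^2C^2\\
&\le\|x_l-y\|^2-2\alpha\big(f_{w_l}(x_0)-f_{w_l}(y)\big)+(2l+1)\alpha^2C^2 .
\end{aligned}\tag{3.1}
$$

Sum over $0\le l<R$, noting that $\sum_{l<R}(2l+1)=R^2$, and take expectations. Lemma 1 with $a_j=f_j(x_0)-f_j(y)$ yields

$$
\mathbb E\big[\|x_R-y\|^2\big]\le\|x_0-y\|^2-2\alpha\big(f(x_0)-f(y)\big)+\alpha^2C^2K. \tag{3.2}
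$$

Since $x_0\notin L$, the right-hand side is at most $\|x_0-y\|^2-2\alpha\delta$. Multiplying by $N/(2\alpha\delta)$ and using $\mathbb E[R]=N$, we obtain

$$
\mathbb E\big[R+V(x_R)\big]\le V(x_0). \tag{3.3}
$$

We now show by induction on $m$ that $\mathbb E[\min\{\tau,m\}]\le V(x_0)$ for all runs. This is clear for $m=0$, and for every $m$ if $x_0\in L$. Suppose that it holds for $m$, and take a run with $x_0\notin L$. Let $\tau'$ be the entrance time of the run restarted at $R$. Since $\tau\le R+\tau'$ and $R\ge1$,

$$
\min\{\tau,m+1\}\le R+\min\{\tau',m\}.
$$

Apply the induction hypothesis to the restarted run, conditionally on $w_0,\dots,w_R$, and then use (3.3):

$$
\mathbb E[\min\{\tau,m+1\}]\le\mathbb E\big[R+V(x_R)\big]\le V(x_0).
$$

This completes the induction, and monotone convergence as $m\to\infty$ proves the lemma. $\square$

### 3.2. Proof of Convergence

We can now deduce [3, Theorem 1].

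**Theorem 1.** *Let Assumption 1 hold, and let $\{x_l\}$ be generated by (2.1) from any starting state.*

*a) With probability 1,*

$$
\begin{cases}
\liminf_{l\to\infty}f(x_l)=-\infty & \text{if } f^*=-\infty,\\[1mm]
\liminf_{l\to\infty}f(x_l)\le f^*+\dfrac{\alpha C^2K}{2} & \text{if } f^*>-\infty.
\end{cases}
$$

*b) If $\mathcal X^*$ is nonempty, then for every $\delta>0$ there is a stopping time $\tau$ such that*

$$
\min_{0\le l\le\tau}f(x_l)\le f^*+\frac{\alpha C^2K}{2}+\delta\quad\text{with probability 1},
\qquad
\mathbb E[\tau]\le\frac{N}{2\alpha\delta}\big(\operatorname{dist}_{\mathcal X^*}(x_0)\big)^2,
$$

*where $\operatorname{dist}_{\mathcal X^*}(x_0)=\inf_{y\in\mathcal X^*}\|x_0-y\|$.*

*Proof.* a) Fix $y\in\mathcal X$ and $\delta>0$. For each integer $t\ge0$, Lemma 2 applied to the run restarted at $t$ shows that, almost surely, $x_l\in L$ for some $l\ge t$. So $L$ is almost surely visited infinitely often, and

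$$
\liminf_{l\to\infty}f(x_l)\le f(y)+\frac{\alpha C^2K}{2}+\delta .
$$

Applying this to a sequence of pairs $(y,\delta)$ with $f(y)\to f^*$ and $\delta\to0$ gives both cases.

b) For $y\in\mathcal X^*$, the set $L$ and the stopping time $\tau$ of Lemma 2 do not depend on $y$. By that lemma, $\tau$ is almost surely finite, so $x_\tau\in L$, which is the first inequality. Taking the infimum of $V(x_0)$ over $y\in\mathcal X^*$ gives the second. $\square$

*Remark:* The stopping time used in [3] also requires the chain to be in its starting state. The induction in Lemma 2 applies to that time as well, since it vanishes when $x_0\in L$ and satisfies $\tau=R+\tau'$ otherwise.

## 4. Comparison with the Existing Proof

The two proofs share the estimate (3.2). Table 4.1 lists their differences.

**Table 4.1.** *The steps of the two proofs.*

| Step | Proof in [3] | Present proof |
|---|---|---|
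| Mean visits during a return | Absorbing chain, its fundamental matrix, and an eigenvector argument | Sum of the first-step equations |
| Finiteness of $K$ | Closed formula for the second moment | Geometric tail |
| Entering the level set | Subsequence at all returns, and two stopped sequences with separate drift summations | First return and one induction |
| Converting returns into iterations | Independence argument and Wald-type identity | Not needed |
| Part a) | Separate argument with case distinctions | Restart of Lemma 2 |

The main saving comes from (3.3), which charges the duration of a return against the decrease of $V$. Time is then measured in iterations throughout, so the number of returns never has to be introduced. The closed formula for the second moment [3, Lemma 3] remains useful for evaluating $K$, but the proof does not need it.

Aperiodicity was not used. Theorem 1 therefore covers the cyclic order of [7], for which $K=N^2$, as was also observed in [3].

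The induction never changes the starting state, since $w_R=w_0$. Thus, for runs that start in state $i$, Lemma 2 holds with $K_i=\mathbb E_i[(R^i)^2]$ in place of $K$. It follows that part b) holds with $K_{w_0}$ in place of $K$. Part a) holds with $\min_iK_i$, as one sees by restarting at the successive visits to a minimizing state instead of at fixed times. These refinements can also be extracted from the original argument.

## 5. Conclusions

Under Assumption 1, both convergence guarantees of [3] follow from one entrance-time bound, with no loss in the constants. Its proof uses only the subgradient and projection inequalities, the column sums and irreducibility of the transition matrix, and a restart at the first return of the chain.

## References

[1] Y. A. Biyikoglu and R. Srikant, *Non-ergodic Markovian mirror descent with unbounded noise*, arXiv:2610.34433, 2026.

[2] J. C. Duchi, A. Agarwal, M. Johansson, and M. I. Jordan, *Ergodic mirror descent*, SIAM J. Optim., 22 (2012), pp. 1549–1578.

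[3] B. Johansson, M. Rabi, and M. Johansson, *A randomized incremental subgradient method for distributed optimization in networked systems*, SIAM J. Optim., 20 (2009), pp. 1157–1170.

[4] J. G. Kemeny and J. L. Snell, *Finite Markov Chains*, Van Nostrand, 1960.

[5] R. Massambone, E. F. Costa, and E. S. Helou, *A Markovian incremental stochastic subgradient algorithm*, IEEE Trans. Automat. Control, 68 (2023), no. 1.

[6] S. P. Meyn and R. L. Tweedie, *State-dependent criteria for convergence of Markov chains*, Ann. Appl. Probab., 4 (1994), pp. 149–168.

[7] A. Nedić and D. P. Bertsekas, *Incremental subgradient methods for nondifferentiable optimization*, SIAM J. Optim., 12 (2001), pp. 109–138.

[8] J. R. Norris, *Markov Chains*, Cambridge University Press, 1998.

[9] S. S. Ram, A. Nedić, and V. V. Veeravalli, *Incremental stochastic subgradient algorithms for convex optimization*, SIAM J. Optim., 20 (2009), pp. 691–717.

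[10] S. Yüksel and S. P. Meyn, *Random-time, state-dependent stochastic drift for Markov chains and application to stochastic stabilization over erasure channels*, IEEE Trans. Automat. Control, 58 (2013), pp. 47–59.
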